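# A Short Proof of the Margin Bound for Multi-Prototype Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-prototype classifier keeps several vectors for each class and labels a pattern according to the vector with the highest score. Aiolli and Sperduti (2005) bounded the generalization error of such a classifier in terms of the norm of its prototypes, provided that the training set is separated with unit margin. Their proof is a reduction to a theorem on decision graphs, which in turn rests on fat-shattering theory.

We give a short proof from first principles. A model is built by random perceptron updates, each using either a training pattern or a fresh unlabelled one. This model depends on few training examples, yet it has a sufficient chance of imitating any given classifier of small norm, both on the sample and on the distribution. The proof uses the expansion of a square, the inequality $1-t\le e^{-t}$, and one application of Markov's inequality.

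The original theorem follows with its stated constants. For patterns of bounded norm, the argument also saves a logarithmic factor and makes the dependence on the number of prototypes logarithmic.

**Keywords:** multiclass classification, multi-prototype support vector machines, margin bounds, perceptron, sample compression

## 1. Introduction

In multiclass classification, a winner-take-all rule scores a pattern against a set of prototypes and returns the class of the winner. The multi-prototype support vector machine (MProtSVM) of Aiolli and Sperduti (2005) uses linear scores, with $q$ prototypes for each of $m$ classes. It is trained by looking for a prototype matrix $M$ of small norm that has a large margin on the examples.

The main theoretical result on this model, Theorem 4 of that paper, justifies this objective. Suppose the patterns lie in a ball of radius $R$, and put $K=\frac12q^2m(m-1)$. With probability greater than $1-\delta$, a model that separates $n$ random examples with unit margin has generalization error less than

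$$
\frac1n\left(130R^2q(m-1+q)\|M\|^2\log(4en)\log(4n)+\log\frac{2(2n)^K}{\delta}\right). \tag{1}
$$

The purpose of this paper is to prove this statement without using any result of learning theory.

### 1.1 Motivations and Related Work

The original proof rewrites the classifier as a *decision directed acyclic graph*, counts the nodes, and bounds the node margins in terms of $\|M\|$. The probabilistic work is left to a theorem of Platt et al. (2000). That theorem depends on a double-sample argument and on covering numbers estimated through the fat-shattering dimension (Shawe-Taylor et al., 1998).

The shortest earlier route we know is the *PAC-Bayesian* one, which perturbs the weights with Gaussian noise (Langford and Shawe-Taylor, 2002; McAllester, 2003). Biggs and Guedj (2022) give a streamlined version, and their framework can be adapted to several prototypes per class to give a bound of the same order as our Theorem 3. Our contribution is therefore the proof rather than the rate. For binary problems, longer arguments give sharp bounds for all large-margin halfspaces (Larsen and Schalburg, 2025) and for the exact hard-margin SVM (Hanneke and Kontorovich, 2026).

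A more elementary tool is *sample compression* (Littlestone and Warmuth, 1986). Combined with the mistake bound of Novikoff (1962), it yields a margin bound for the output of the perceptron (see Graepel et al., 2005). This does not bound the error of $M$, since two classifiers can agree on the training set and differ elsewhere. Zhang (2002), whose method is closest to ours, uses mistake-driven updates to approximate an arbitrary linear function on a finite set. He obtains covering numbers, which must then be turned into an error bound by symmetrization.

Our observation is that compression applies to $M$ directly if the updates may also use fresh patterns from the distribution. Such patterns are independent of the training set, so they do not disturb the compression argument. They also let the compressed model imitate $M$ outside the sample. The idea that a fresh pattern has a fair chance of improving a poor approximation to a separator comes from Balcan et al. (2006). We also borrow the comparison with a random sparse model at half the margin from Schapire et al. (1998), and the use of an average in place of a union bound from McAllester (1999).

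Section 2 fixes the notation. Section 3 defines the random model and proves its two properties. Section 4 derives the generalization bounds and compares the argument with the earlier ones.

## 2. Preliminaries

Patterns belong to $\mathbb R^d$ or, when kernels are used, to a separable real Hilbert space. Labels belong to $\mathcal Y=\{1,\dots,m\}$, with $m\ge2$. The training set $\mathcal S=((\mathbf x_1,c_1),\dots,(\mathbf x_n,c_n))$ is drawn i.i.d. from a distribution $\mathcal D$. Throughout, $R>0$ and $0<\delta<1$. Logarithms are natural; reading Eq. (1) in base 2 only makes it larger.

Let $\Omega$ be a set of $p$ prototype indices, and let $\mathcal C:\Omega\to\mathcal Y$ be a surjection giving their classes. A *model* is a family of vectors $M=(M_r)_{r\in\Omega}$, with $\|M\|^2=\sum_r\|M_r\|^2$. Its margin on an example is the best score of the correct class minus the best score of the other classes, that is,

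$$
\rho(\mathbf x,c\,|M)=\max_{r:\,\mathcal C(r)=c}\ \min_{s:\,\mathcal C(s)\ne c}\ \langle M_r-M_s,\mathbf x\rangle. \tag{2}
$$

We say that $M$ *separates* $\mathcal S$ if $\rho(\mathbf x_i,c_i|M)\ge1$ for every $i$. This is the hypothesis of Aiolli and Sperduti (2005, Eq. (7) and Section 7). We write

$$
\operatorname{err}(M)=\Pr_{\mathcal D}\big[\rho(\mathbf x,c\,|M)\le0\big],\qquad
L(M)=\Pr_{\mathcal D}\big[\rho(\mathbf x,c\,|M)\le\tfrac12\big].
$$

Ties between classes count as errors, so the bounds hold for every tie-breaking rule.

## 3. A Random Multi-Prototype Model

In this section all patterns have norm at most 1. Consider the procedure in Figure 1, which serves only for the analysis. It knows nothing about the model $M$ whose error we want to bound.

```
RandomModel(S)
    W := 0;  T := 0
    while a fair coin shows heads
        with probability 1/2, let x be a uniformly chosen training pattern;
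            otherwise, let x be a fresh pattern drawn from D
        choose (r, s) uniformly in Ω × Ω
        W_r := W_r + x/4;  W_s := W_s − x/4;  T := T + 1
    return (W, T)
```

*Figure 1: A model $W$ built by a random number $T$ of random updates.*

### 3.1 Dependence on the Training Set

Say that $W$ *fits* $\mathcal S$ if $\rho(\mathbf x_i,c_i|W)>\frac12$ for every $i$. Averaging over the choices of the procedure, define

$$
Z(\mathcal S)=\mathbb E\Big[\mathbf 1\{W\text{ fits }\mathcal S\}\,e^{\,nL(W)-T}\ \Big|\ \mathcal S\Big].
$$

The first lemma says that a short run rarely produces a poor model that fits the sample.

**Lemma 1** *We have $\mathbb E\,Z(\mathcal S)\le1$.*

**Proof.** Condition on all the choices of the procedure: coins, training indices, fresh patterns and pairs. These are independent of $\mathcal S$. Condition also on the $j\le T$ training examples whose indices were chosen. Now $W$ and $T$ are fixed, while the other $n-j$ examples are still i.i.d. from $\mathcal D$. Hence $W$ fits $\mathcal S$ with conditional probability at most

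$$
(1-L(W))^{n-j}\le e^{-(n-j)L(W)}\le e^{\,T-nL(W)}.
$$

Multiply by $e^{nL(W)-T}$ and take expectations. □

### 3.2 Imitation of a Given Model

Now fix $\mathcal S$ and a model $M$. Given $W$, put $U=M-W$, and call a pattern $\mathbf x$ *discordant* if

$$
\langle U_r-U_s,\mathbf x\rangle\ge\tfrac12\quad\text{for some }(r,s)\in\Omega\times\Omega. \tag{3}
$$

Say that $W$ *imitates* $M$ if no training pattern is discordant and a fresh pattern is discordant with probability less than $1/n$.

**Lemma 2** *Let $k=\lfloor8\|M\|^2\rfloor$. With probability at least $\frac12(4np^2)^{-k}$, the procedure makes at most $k$ updates and returns a model that imitates $M$.*

**Proof.** Suppose that the current $W$ does not imitate $M$. The procedure continues with probability $1/2$. It then draws a discordant pattern with probability at least $1/(2n)$, and a pair satisfying Eq. (3) with probability at least $1/p^2$. So, with probability at least $1/(4np^2)$, it makes an update that decreases $\|M-W\|^2$ by

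$$
\tfrac12\langle U_r-U_s,\mathbf x\rangle-\tfrac18\|\mathbf x\|^2\ \ge\ \tfrac18 .
$$

Since $\|M-W\|^2$ starts at $\|M\|^2$ and cannot become negative, a run made only of such updates reaches an imitating model after at most $k$ of them. The lower bound $1/(4np^2)$ holds conditionally on the past at every step, so such a run occurs with probability at least $(4np^2)^{-k}$. The procedure then stops with probability $1/2$. □

## 4. Generalization Ability of MProtSVM

We first combine the two lemmas into a bound for patterns of norm at most $R$, and then recover Eq. (1).

### 4.1 The Margin Bound

**Theorem 3** *Suppose that $\|\mathbf x\|\le R$ almost surely. With probability greater than $1-\delta$, every model $M$ that separates $\mathcal S$ satisfies*

$$
\operatorname{err}(M)<\frac1n\left(8R^2\|M\|^2\log(4enp^2)+\log\frac{2e}{\delta}\right). \tag{4}
$$

**Proof.** Replacing $\mathbf x$ by $\mathbf x/R$ and $M$ by $RM$, we may take $R=1$. By Lemma 1 and Markov's inequality, $\Pr[Z(\mathcal S)>1/\delta]<\delta$. Fix a sample with $Z(\mathcal S)\le1/\delta$, and let $M$ be any model that separates it.

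Suppose that $W$ imitates $M$. At a pattern that is not discordant, the score differences of $M$ and $W$ differ by less than $\frac12$ in absolute value, because Eq. (3) covers both orders of each pair. By Eq. (2), so do their margins. On the training set, this shows that $W$ fits $\mathcal S$. On the errors of $M$, it shows that $L(W)>\operatorname{err}(M)-1/n$. Lemma 2 therefore gives

$$
\frac1\delta\ \ge\ Z(\mathcal S)\ >\ \tfrac12(4np^2)^{-k}\,e^{\,n\operatorname{err}(M)-1-k}.
$$

Taking logarithms and using $k\le8\|M\|^2$ proves Eq. (4). □

The original bound now follows by comparing constants.

**Theorem 4** *(Aiolli and Sperduti, 2005) Let each of the $m$ classes have $q$ prototypes, and let the patterns be supported in a ball of radius $R$. With probability greater than $1-\delta$, every model $M$ that separates $\mathcal S$ has error less than the quantity in Eq. (1).*

We first take the ball to be centred at the origin, as is usual for linear scores. Section 4.2 treats any other centre.

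**Proof.** For $n=1$, the quantity in Eq. (1) exceeds $\log4>1$. For $n\ge2$, apply Theorem 3 with $p=mq\le q(m-1+q)$. Since $2\log p\le2(p-1)\le(p-1)\log(4en)$, we have

$$
8\log(4enp^2)\le8p\log(4en)\le130\,q(m-1+q)\log(4en)\log(4n).
$$

Moreover, $2e\le2(2n)^K$. □

### 4.2 Balls with an Arbitrary Centre

The original statement does not name the centre of the ball. For completeness, we show that it holds for any centre $\mathbf x_0$, using the standard device of an additional constant coordinate.

**Proof of Theorem 4 for an arbitrary centre.** Map each pattern to $\mathbf x'=(\mathbf x-\mathbf x_0,\,3R)$, so that $\|\mathbf x'\|^2\le10R^2$. With probability greater than $1-\delta$, both of the following hold:

(a) the conclusion of Theorem 3 for the mapped examples, with $\delta/2$ in place of $\delta$;

(b) if all training labels equal some class $y$, then $n\Pr_{\mathcal D}[c\ne y]<\log(2m/\delta)$.

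Indeed, each class that violates the inequality in (b) labels the whole sample with probability at most $\delta/(2m)$.

Let $M$ separate $\mathcal S$, and put $h=\sqrt2R\|M\|$. Throughout the ball, $|\langle M_r-M_s,\mathbf x-\mathbf x_0\rangle|\le h$ for all $r,s$.

*(Case 1: $h<\frac12$.)* Each score difference varies by less than 1 over the ball, so $\rho(\mathbf x,c_1|M)>0$ everywhere on it. Thus $M$ always predicts $c_1$, and all training labels equal $c_1$. Then (b) gives the claim, because $m\le2^{m-1}\le(2n)^K$.

*(Case 2: $h\ge\frac12$.)* Here $R^2\|M\|^2\ge\frac18$, so the quantity in Eq. (1) exceeds 1 if $n\le16p$. Assume therefore that $n>16p\ge32$. Let $o$ be an index with the highest score at $\mathbf x_0$, and define

$$
b_r=\langle M_r-M_o,\mathbf x_0\rangle\le0,\qquad b'_r=\max(b_r,-3h),\qquad M'_r=\Big(M_r,\ \frac{b'_r}{3R}\Big).
$$

Up to a common constant, the scores of $M$ are $\langle M_r,\mathbf x-\mathbf x_0\rangle+b_r$. The scores of $M'$ at $\mathbf x'$ are given by the same expression with $b'_r$ in place of $b_r$. If $b'_r\ne b_r$, then prototype $r$ trails prototype $o$ by at least $3h-h\ge1$ in both models, everywhere on the ball. Hence the two models have the same winners and the same error, and $M'$ separates the mapped sample.

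Since $b'_o=0$, we have $\|M'\|^2\le\|M\|^2+(p-1)h^2/R^2\le2p\|M\|^2$. By (a) and $p<n$,

$$
\begin{aligned}
n\operatorname{err}(M)&<160\,pR^2\|M\|^2\log(4enp^2)+\log\frac{4e}\delta\\
&\le480\,pR^2\|M\|^2\log(4en)+\log\frac{4e}\delta .
\end{aligned}
$$

Finally, $p\le q(m-1+q)$, and $n>32$ gives both $480\le130\log(4n)$ and $4e\le2(2n)^K$. □

### 4.3 Brief Discussion

Compared with the original proof, the decision graph and the fat-shattering theory behind it have disappeared. So has the identity $\sum_rM_r=\mathbf 0$, which came from the optimality conditions of the training problem. The bounds hold for all separating models at once, however they were found.

Compared with the covering argument of Zhang (2002), we keep the elementary estimate on the progress of an update, but need no double sample and no symmetrization. No union bound over the values of $\|M\|$ is needed either, since the single event $Z(\mathcal S)\le1/\delta$ serves for all of them.

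The proof of Biggs and Guedj (2022) starts from a PAC-Bayesian theorem, which combines an exponential moment bound with a change of measure. It then needs the relative entropy of two Gaussians and a Gaussian tail estimate. Because the perturbed classifier has a nonzero training loss, it also needs an inequality that inverts the binary relative entropy. In our argument an imitating model fits the sample exactly. The only fact needed about sampling is that $\ell$ independent examples all miss a set of probability $t$ with probability $(1-t)^\ell$.

## 5. Conclusions

We have derived the margin bound for MProtSVM from two properties of a random sequence of perceptron updates: it uses few training examples, and it has a sufficient chance of imitating any model of small norm. Allowing the updates to use fresh patterns is what transfers the compression argument from the random model to the trained one. The resulting proof is self-contained, does not depend on the dimension, and covers unequal numbers of prototypes per class in Theorem 3.
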